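# Mixed Alternating Projections with Infinitely Many Changes of Norm: Exact Threshold and Sharp Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alternating projections onto two subspaces of a Euclidean space are studied in the case where the norm may be changed after any iteration. The norms have condition number at most $\kappa$ relative to a reference norm, in which the Friedrichs angle between the subspaces is at least $\theta$. Zvonarev and Golyandina proved that after a single change of norm the iterations converge to a projector onto the intersection. We determine when this remains true for infinitely many changes. The worst rate over all dimensions, subspaces and sequences of norms is shown to be attained by alternating two norms in $\mathbb R^4$. For $\cos^2\theta>1/3$, the exact value of $\kappa$ below which convergence is guaranteed is found; it equals $1+2^{3/2}3^{-3/8}\sqrt\theta+O(\theta)$. For all $\theta$ and $\kappa>1$, the number of iterations between changes that guarantees convergence is shown to be of order $1+(\kappa-1)^4/(\kappa^3\sin^2\theta)$. Under the same conditions, nonlinear mixed Cadzow iterations are proved to converge near a signal of the target rank.

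## 1. Introduction

**Problem.** A signal of finite rank is often estimated from a noisy time series by Cadzow iterations [2], which project in turn onto low-rank matrices and onto Hankel matrices. The norm used for the projections affects both the accuracy and the speed, so it is useful to combine several norms in one run [1]. After linearization, one arrives at the following question.

Let $\mathcal A,\mathcal B$ be subspaces of $\mathbb R^M$ and $\mathcal Z=\mathcal A\cap\mathcal B$. For a positive-definite matrix $G$, let $\Pi_{\mathcal A,G}$ be the projector onto $\mathcal A$ in the norm $\|x\|_G=\langle Gx,x\rangle^{1/2}$, and put $P_G=\Pi_{\mathcal A,G}\Pi_{\mathcal B,G}$. Scaling of $G$ is immaterial, so the norms of condition number at most $\kappa$ are represented by the set
$$\mathcal G_\kappa=\{G=G^{\rm T}:\ \kappa^{-1/2}I\le G\le\kappa^{1/2}I\}.$$
A sequence $G_1,G_2,\dots\in\mathcal G_\kappa$ will be called a *schedule*. Suppose that the Friedrichs angle between $\mathcal A$ and $\mathcal B$ is at least $\theta\in(0,\pi/2]$. When do the products
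$$\Phi_T=P_{G_T}\cdots P_{G_1}\tag{1}$$
converge to a projector onto $\mathcal Z$?

**Known solution.** The main theorem of Zvonarev and Golyandina ([1], Theorem 2) deals with $T_1$ iterations in one norm followed by $T_2$ iterations in another. The product tends to the projector in the first norm as $T_1\to\infty$, and to a projector in some third norm as $T_2\to\infty$.

Infinitely many changes are allowed by the variable metric theory of Combettes and Vũ ([3], Theorem 5.1), provided that $G_{k+1}\le(1+\eta_k)G_k$ with $\sum\eta_k<\infty$. This condition forces the norms to converge, so it excludes the alternation of two fixed norms. Angle criteria for oblique projections [4,5] assume a consistency property that two different projectors onto the same subspace never have.

One can also use the dwell-time argument from the theory of switched systems [6]. A change of norm costs at most a factor $\sqrt\kappa$, whereas an iteration gains a factor $1-\kappa^{-1}\sin^2\theta$. Convergence follows if the changes are more than $\kappa\ln\kappa/(2\sin^2\theta)$ iterations apart. For unrestricted schedules, this gives only $\kappa=1+O(\theta^2)$.

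For smooth manifolds and a fixed norm, local convergence and the limit map are studied in [7,8,9]. The theory of mixed Cadzow iterations in [1] is restricted to their linearization.

**Proposed approach.** We describe one iteration in an unknown norm by a $2\times2$ matrix inequality that is additive over the principal planes of the two subspaces. A separation argument then yields either a common quadratic Lyapunov function or a bad example in $\mathbb R^4$. The idea of gaining convexity from direct sums comes from robust control [10,11]. The resulting four-dimensional problem is solved explicitly for $\cos^2\theta>1/3$.

**Main results.** Theorem 1 identifies the exact worst-case rate of (1) for all $\theta$ and $\kappa$. Theorem 2 states that, for $\cos^2\theta>1/3$ and $t=\tan(\theta/2)$, the products converge for all subspaces with angle at least $\theta$ and all schedules if and only if
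$$\frac{(\kappa-1)^2}{4\kappa}<\min_{t\le\tau\le1}F(\tau),\qquad F(\tau)=\frac{4t^2\tau^2+t(1+t^2\tau^2)(\tau^{-1}+\tau^3)}{(1-t^2\tau^2)^2}.\tag{2}$$
Thus, the admissible size of $\kappa-1$ is $\sqrt\theta$ rather than $\theta^2$.

Theorem 3 covers all $\theta$ and all $\kappa>1$. It replaces $\kappa\ln\kappa$ in the dwell-time bound by $(\kappa-1)^4/\kappa^3$, which is optimal up to an absolute constant. Theorem 2 of [1] is its special case with one change of norm. Theorem 4 transfers the convergence results locally to the nonlinear Cadzow iterations.

**Paper's structure.** Section 2 reduces one iteration to a convenient form. The worst schedule is found in Section 3. Section 4 is devoted to the threshold (2), and Section 5 to the dwell time. Cadzow iterations, together with an example of divergence, are considered in Section 6. Sections 7 and 8 contain a discussion and a summary.

## 2. Alternating Projections

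Norms and orthogonality without a subscript are Euclidean. Let $\Omega$ be the orthogonal projector onto $\mathcal Z^\perp$, and put
$$\Lambda=\frac{\kappa+1}{2\sqrt\kappa},\qquad\varepsilon=\frac{\kappa-1}{2\sqrt\kappa}.$$
Then $\Lambda\pm\varepsilon=\kappa^{\pm1/2}$ and $\Lambda^2-\varepsilon^2=1$. For symmetric $G$,
$$G\in\mathcal G_\kappa\iff\|G-\Lambda I\|\le\varepsilon\iff2\Lambda G-I-G^2\ge0.\tag{3}$$
Moreover, $\|P_G^n\|\le\sqrt\kappa$ for $G\in\mathcal G_\kappa$ and $n\ge0$.

**Definition 1.** The cosine of the *Friedrichs angle* between $\mathcal A$ and $\mathcal B$ is the maximum of $\langle x,y\rangle$ over $x\in\Omega\mathcal A$ and $y\in\Omega\mathcal B$ with $\|x\|,\|y\|\le1$. The pair is called *admissible* if this angle is at least $\theta$.

If $\theta_G$ is the Friedrichs angle computed in the inner product of $G$, then by [12]
$$\|P_G^n-\Pi_{\mathcal Z,G}\|_G=\cos^{2n-1}\theta_G,\qquad n\ge1.\tag{4}$$

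We call a pair *standard* if the space is an orthogonal sum of planes $E_i$, and $\mathcal A,\mathcal B$ are the sums of lines $\mathcal A_i,\mathcal B_i\subset E_i$ forming angles $\theta_i\in[\theta,\pi/2]$. A standard pair is admissible and has $\mathcal Z=\{0\}$.

**Proposition 1.** *For an admissible pair, there exist a standard pair $(\mathcal A',\mathcal B')$ with $\Omega\mathcal A\subset\mathcal A'$ isometrically, and a map $G\mapsto G'$ between the corresponding sets $\mathcal G_\kappa$, such that $\Omega P_Gx=P_{G'}\Omega x$ for $x\in\mathcal A$.*

**Proof.** On $\Omega\mathcal A+\Omega\mathcal B$, define $\|v\|_{\widehat G}=\min_{z\in\mathcal Z}\|v+z\|_G$. Then $\widehat G\in\mathcal G_\kappa$. Since both subspaces contain $\mathcal Z$, the map $\Omega$ takes $G$-nearest points in $\mathcal A$ and $\mathcal B$ to $\widehat G$-nearest points in $\Omega\mathcal A$ and $\Omega\mathcal B$.

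The principal vectors split $\Omega\mathcal A+\Omega\mathcal B$ orthogonally into planes of the required type and lines. Each of these lines lies in one subspace and is orthogonal to the other. Complete it to a plane by a new orthogonal direction, add this direction to the other subspace, and put $G'=\widehat G\oplus I$. The projections of the old vectors do not change. □

For a standard pair, choose unit vectors $e_i\in\mathcal A_i$ and $n_i\in E_i\cap\mathcal B_i^\perp$ with $\langle e_i,n_i\rangle=s_i=\sin\theta_i$. Put $D=\operatorname{diag}(s_i)$.

**Proposition 2.** *In the basis $(e_i)$, the restriction of $P_G$ to $\mathcal A$ has the matrix*
$$P=I-G_{\mathcal A}^{-1}DG_{\mathcal B}D,\qquad G_{\mathcal A}=(\langle Ge_i,e_j\rangle),\quad G_{\mathcal B}=(\langle G^{-1}n_i,n_j\rangle)^{-1}.\tag{5}$$
*Here $G_{\mathcal A},G_{\mathcal B}\in\mathcal G_\kappa$. The matrix $P$ is self-adjoint in the inner product of $G_{\mathcal A}$, and its spectrum lies in $[0,1)$.*

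**Proof.** Let $x\in\mathcal A$ and $y=\Pi_{\mathcal B,G}x$. Then $G(x-y)=\sum\pi_in_i$, and the conditions $\langle y,n_i\rangle=0$ give $\pi=G_{\mathcal B}Dx$. The vector $x-P_Gx=\Pi_{\mathcal A,G}(x-y)$ has coordinates $G_{\mathcal A}^{-1}D\pi$, which is (5). The class $\mathcal G_\kappa$ is closed under inversion and compression. Finally, $P$ is the compression to $\mathcal A$ of a $G$-orthogonal projector whose range meets $\mathcal A$ only at zero. □

## 3. Mixed Alternating Projections

### 3.1. Limit of a Stable Schedule

Put $\Phi_{T,k}=P_{G_T}\cdots P_{G_{k+1}}$ and $\Phi_{k,k}=I$.

**Definition 2.** A schedule is *$(C,\rho)$-stable* if $\|\Omega\Phi_{T,k}\|\le C\rho^{T-k}$ for all $T\ge k\ge0$.

One iteration maps the space into $\mathcal A$ and has norm at most $\sqrt\kappa$. By Proposition 1, it is therefore enough, up to a change of $C$, to verify stability for products of the matrices (5).

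**Proposition 3.** *Let a schedule be $(C,\rho)$-stable with $\rho<1$. There is $C'$, depending only on $C,\rho,\kappa$, such that $\|\Phi_{T,k}\|\le C'$ and the following statements hold.*

1. *$\|\Phi_T-\Pi\|\le C'\rho^T$, where $\Pi$ is the projector onto $\mathcal Z$ in a norm of condition number at most $C'$.*
2. *If $G_1=\dots=G_{T_1}=G$ with $T_1\ge1$, then $\|\Phi_T-\Pi_{\mathcal Z,G}\|\le C'\cos^{2T_1-1}\theta_G$ for all $T\ge T_1$.*

**Proof.** Every $P_G$ is the identity on $\mathcal Z$, so
$$\Phi_{T+1,k}-\Phi_{T,k}=(P_{G_{T+1}}-I)\Omega\Phi_{T,k}.$$
Summation gives the uniform bound and the convergence rate. The limit $\Pi$ is the identity on $\mathcal Z$, and $\Omega\Pi=0$. Hence $\Pi$ is a projector onto $\mathcal Z$. It is orthogonal for the form $\|\Pi x\|^2+\|x-\Pi x\|^2$, whose condition number is at most $2(\|\Pi\|^2+\|I-\Pi\|^2)$. The second statement follows from (4) and the equality $\Phi_T-\Pi_{\mathcal Z,G}=\Phi_{T,T_1}(P_G^{T_1}-\Pi_{\mathcal Z,G})$. □

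### 3.2. Four-Dimensional Models

A standard pair in $\mathbb R^4=E_1\oplus E_2$ will be called a *model*. Let $J$ be equal to $I$ on $E_1$ and to $-I$ on $E_2$. Then $JGJ\in\mathcal G_\kappa$ and $P_{JGJ}=JP_GJ$. On $\mathcal A$, we have $\det(JP^m)\le0$ for $m\ge1$. Thus, $JP^m$ has one nonnegative and one nonpositive eigenvalue.

**Definition 3.** Denote by $\rho_*(\theta,\kappa)$ the maximum of the larger eigenvalue of the $2\times2$ matrix $JP$ over all models and all $G\in\mathcal G_\kappa$.

The maximum is attained by compactness. Taking $G=I$ shows that $\rho_*\ge\cos^2\theta$.

**Proposition 4.** *In a model, the larger eigenvalue $\lambda$ of $JP^m$ satisfies $\lambda\ge1$ if and only if $[(I-P^m)^{-1}]_{22}\le1/2$, with equality in one exactly when there is equality in the other. If $\lambda\ge1$, the products (1) do not converge for the schedule that alternates $m$ copies of $G$ and $m$ copies of $JGJ$.*

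**Proof.** Since $J=I-2e_2e_2^{\rm T}$ on $\mathcal A$,
$$\det(I-JP^m)=-\det(I-P^m-2e_2e_2^{\rm T})=\det(I-P^m)\bigl(2[(I-P^m)^{-1}]_{22}-1\bigr).$$
As $\det(I-P^m)>0$, the first claim follows. For an eigenvector $x$, we have $\Phi_{jm}x=\lambda^jJ^jx$. Convergence would require $\lambda=1$ and $Jx=x$. This gives $P^mx=x$, contrary to Proposition 2. □

**Proposition 5.** *Let $(\mathcal A,\mathcal B)$ be the orthogonal sum of two nonzero standard pairs $(\mathcal A_\pm,\mathcal B_\pm)$, and let $G\in\mathcal G_\kappa$. Suppose that*
$$0\ne x=x_++x_-\in\mathcal A,\qquad\Pi_{\mathcal B,G}x=y_++y_-,\qquad P_Gx=\rho(x_+-x_-).$$
*Then any lines in $\mathcal A_\pm$ containing $x_\pm$ and any lines in $\mathcal B_\pm$ containing $y_\pm$ form a model. In this model, $JPx=\rho x$ for the restriction of the norm $\|\cdot\|_G$.*

**Proof.** The chosen lines span two orthogonal planes and form an angle of at least $\theta$ in each of them. The restricted norm belongs to $\mathcal G_\kappa$. Both nearest points lie in the smaller subspaces, so they remain nearest points there. □

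### 3.3. The Worst Schedule

We need two classical facts.

- Krein's extension theorem (see [13]): a linear map $Y$ from a subspace of a Euclidean space into this space, satisfying $\langle Yu,v\rangle=\langle u,Yv\rangle$ on the subspace, extends to a symmetric operator of the same norm.
- Finsler's lemma [14]: if a quadratic form $q_1$ is negative at all nonzero zeros of a quadratic form $q_2$, then $q_1+hq_2$ is negative definite for some real $h$.

**Theorem 1.** *Let $0<\theta\le\pi/2$, $\kappa\ge1$ and $\rho_*=\rho_*(\theta,\kappa)$.*

1. *For every $\rho>\rho_*$, there is $C=C(\theta,\kappa,\rho)$ such that every schedule is $(C,\rho)$-stable for every admissible pair in every dimension.*
2. *There are a model, a schedule of period two and $x\ne0$ such that $\Phi_{2T}x=\rho_*^{2T}x$ for all $T\ge1$.*

*The products (1) converge for all admissible pairs and all schedules if and only if $\rho_*<1$.*

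**Proof.** For the second statement, alternate $G$ and $JGJ$ in an extremal model. The last assertion follows from the first statement and Propositions 3 and 4. It remains to prove the first statement for standard pairs.

Consider tuples $\xi=(x,y,z,p,q)$ with $x,z\in\mathcal A$, $y\in\mathcal B$, $p\perp\mathcal B$ and $q\perp\mathcal A$. Form the two-column matrices $U=[x-y,\ y-z]$ and $V=[p,\ q]$, and put
$$\Gamma(\xi)=2\Lambda U^{\rm T}V-U^{\rm T}U-V^{\rm T}V\in\mathbb R^{2\times2}.$$
The map $\Gamma$ is quadratic and additive over the planes $E_i$. If $V=GU$, then $y=\Pi_{\mathcal B,G}x$ and $z=P_Gx$. Conversely, every iteration starting in $\mathcal A$ gives a tuple with $V=GU$.

Let $\mathcal P$ be the cone of symmetric positive-semidefinite $2\times2$ matrices. We claim that
$$V=GU\text{ for some }G\in\mathcal G_\kappa\iff\Gamma(\xi)\in\mathcal P.\tag{6}$$
The forward implication follows from (3). If $\Gamma\in\mathcal P$, then $U^{\rm T}V$ is symmetric and
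$$(V-\Lambda U)^{\rm T}(V-\Lambda U)=\varepsilon^2U^{\rm T}U-\Gamma\le\varepsilon^2U^{\rm T}U.$$
Hence the map $Ua\mapsto(V-\Lambda U)a$, $a\in\mathbb R^2$, is well defined, symmetric and of norm at most $\varepsilon$. Adding $\Lambda I$ to its Krein extension gives $G$.

Fix $\rho>\rho_*$. Let $\mathcal C$ be the set of matrices $\Gamma(\xi)$, where $\xi$ is a tuple in a single plane with an angle $\Theta\in[\theta,\pi/2]$, $\|\xi\|=1$ and $z=\pm\rho x$. This set is compact. Let us show that its convex hull does not meet $\mathcal P$.

Suppose that a convex combination $\sum\lambda_j\Gamma(\xi_j)$ belongs to $\mathcal P$. Take the orthogonal sum of the corresponding planes and of the tuples $\sqrt{\lambda_j}\,\xi_j$. By (6), the resulting nonzero tuple satisfies $V=GU$ for some $G\in\mathcal G_\kappa$. Here $x\ne0$, since otherwise $y,z,p,q$ would vanish as well. Group the planes by the sign in $z=\pm\rho x$, adding a plane with the zero tuple beforehand if one sign is absent. Proposition 5 gives a model with the eigenvalue $\rho>\rho_*$, a contradiction.

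Consequently, there is a linear functional $\ell$ with $\ell\ge0$ on $\mathcal P$ and $\ell\le-2$ on $\mathcal C$. For each $\Theta$, Finsler's lemma gives a number $h(\Theta)$ such that all tuples in the plane with angle $\Theta$ satisfy
$$\ell(\Gamma(\xi))+\|\xi\|^2+h(\Theta)\bigl(\|z\|^2-\rho^2\|x\|^2\bigr)\le0.\tag{7}$$
The tuple of a Euclidean iteration with $\|x\|=1$ has $\|z\|=\cos^2\Theta<\rho$, so (7) gives $h(\Theta)\ge\rho^{-2}$. The tuple whose only nonzero entry is a unit vector $z$ gives $h(\Theta)\le\ell(\operatorname{diag}(0,1))$. Thus, the form $\sum h(\theta_i)x_i^2$ is equivalent to $\|x\|^2$, with constants depending only on $\theta,\kappa,\rho$.

Finally, take an iteration $z=P_Gx$ and sum (7) over the planes. By (6), the terms with $\ell$ have a nonnegative sum. Hence $\sum h(\theta_i)z_i^2\le\rho^2\sum h(\theta_i)x_i^2$ for every $G\in\mathcal G_\kappa$, which proves stability. □

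## 4. Exact Threshold for Arbitrary Mixing

### 4.1. Extremal Problem for a Model

In a model, write $\Theta=\theta_2$, $s=\sin\Theta$ and $c=\cos\Theta$. By (5),
$$f(G):=s^2[(I-P)^{-1}]_{22}=\langle Ge_2,e_2\rangle\langle G^{-1}n_2,n_2\rangle+\frac s{s_1}\langle Ge_2,e_1\rangle\langle G^{-1}n_2,n_1\rangle.\tag{8}$$
By Proposition 4, $\rho_*\ge1$ if and only if $f(G)\le s^2/2$ for some model and some $G\in\mathcal G_\kappa$.

Let $\Theta<\pi/2$. Put $s_0=\sin\theta$, $c_0=\cos\theta$, $b=s/s_0\ge1$ and
$$\gamma=\cos\frac{\Theta-\theta}2,\qquad w=b\gamma^2=\frac b2(1+cc_0+ss_0),\qquad g=w-\Lambda^2\frac{w(w-s^2)}{w+c^2}.$$
We have $w\ge1$, since $s_0\le s\cos(\Theta-\theta)\le s\gamma^2$. Also,
$$w-\frac{s^2}2=\frac b2(1+cc_0),\qquad w(w-s^2)=\frac{b^2}4(c+c_0)^2.\tag{9}$$
With $t=\tan(\theta/2)$ and $\tau=\tan(\Theta/2)$, these equalities give
$$\frac{(w-s^2/2)(w+c^2)}{w(w-s^2)}-1=\frac{s^2s_0^2+(1+cc_0)(1+c^2)s_0/s}{(c+c_0)^2}=F(\tau).\tag{10}$$
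Therefore, $g-s^2/2$ has the same sign as $F(\tau)-\varepsilon^2$.

**Proposition 6.** *Consider a model with $\Theta<\pi/2$.*

1. *If $\theta_1=\theta$ and $\varepsilon^2=F(\tau)$, then $f(G)=s^2/2$ for some $G\in\mathcal G_\kappa$.*
2. *For any $\theta_1\in[\theta,\pi/2]$, we have $f\ge g$ on $\mathcal G_\kappa$, provided that*
$$\nu:=\frac{\Lambda s(1+b)}{2(w+c^2)}\le1.\tag{11}$$

**Proof.** 1. Put $a=\Lambda c/(\varepsilon(w+c^2))$. Then $\Lambda-\varepsilon ac=\Lambda w/(w+c^2)$ and
$$g=(\Lambda-\varepsilon ac)^2-\varepsilon^2(1-a^2)w.$$
Here $g=s^2/2$, while (10) gives $(\Lambda-\varepsilon ac)^2\ge w/(w+c^2)\ge1/2$. Hence $a\le1$.

Let $H=(e_2e_2^{\rm T}-n_2n_2^{\rm T})/c$. This is a reflection of $E_2$ with $\langle He_2,e_2\rangle=-\langle Hn_2,n_2\rangle=c$. Let $Q:E_1\to E_2$ be the isometry taking the directions of $e_1\pm n_1$ to those of $e_2\pm n_2$. Then $\langle Qe_1,e_2\rangle=\langle Qn_1,n_2\rangle=\gamma$. Define
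$$G=\Lambda I+\varepsilon O,\qquad O=\begin{pmatrix}aQ^{\rm T}HQ&\sqrt{1-a^2}\,Q^{\rm T}\\ \sqrt{1-a^2}\,Q&-aH\end{pmatrix}.\tag{12}$$
Since $O=O^{\rm T}$ and $O^2=I$, we have $G\in\mathcal G_\kappa$ and $G^{-1}=\Lambda I-\varepsilon O$. Substitution into (8) gives $f(G)=g$.

2. Put $\mu=b(c+c_0)/(2c)\ge b$ and $\omega=s(\mu-(1+b)/2)$. The definitions and (9) give
$$\mu-\omega s=\mu c^2+\frac{s^2(1+b)}2=w,\qquad4c^2\mu(\mu-b)=s^2(b^2-1),\qquad w(w-s^2)=\mu^2c^2.$$
These equalities imply
$$\omega^2+\omega s=\mu^2-b\mu,\qquad w(w+c^2)-\frac{s^2(1+b)^2}4=\mu c^2(1+b).\tag{13}$$

Let $\Sigma$ act in each plane as the reflection with $\Sigma e_1=-n_1$ and $\Sigma e_2=n_2$. Put $u=Ge_2$, $v=\Sigma G^{-1}n_2$ and $b_1=s/s_1\le b$. Since $\langle u,\Sigma v\rangle=s$, formula (8) becomes
$$f(G)=\langle u,Yv\rangle-\omega s,\qquad Y=e_2e_2^{\rm T}-b_1e_1e_1^{\rm T}+\omega\Sigma.$$
The blocks of $Y$ in $E_1$ and $E_2$ have traces $-b_1$ and $1$. Both have determinant $-\omega^2-\omega s=-(\mu^2-b\mu)$. Hence
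$$\|Y\|\le\frac b2+\sqrt{\frac{b^2}4+\mu^2-b\mu}=\mu.$$

The Gram matrix of $e_2$ and $G^{-1}n_2$ for the nonnegative form in (3) has the entries
$$\gamma_{11}=2\Lambda\langle u,e_2\rangle-1-\|u\|^2,\quad\gamma_{22}=2\Lambda\langle v,e_2\rangle-1-\|v\|^2,\quad\gamma_{12}=2\Lambda s-\langle u+v,n_2\rangle.$$
By (11), $(\gamma_{11}+\gamma_{22})/2-\nu\gamma_{12}\ge0$. Subtract $\mu$ times this quantity from $f(G)$. With $u_\pm=(u\pm v)/2$ and $d=\Lambda e_2+\nu n_2$, we obtain
$$f(G)\ge\langle u_+,(\mu I+Y)u_+\rangle+\langle u_-,(\mu I-Y)u_-\rangle-2\mu\langle u_+,d\rangle+w+2\mu\nu\Lambda s.$$

Both quadratic forms are nonnegative. On $E_2$, the operator $\mu I+Y$ has determinant $\mu(1+b)$ and adjugate $(\mu+1)I-e_2e_2^{\rm T}-\omega\Sigma$. The bilinear form of this adjugate takes the values $w$, $s(1+b)/2$ and $w+c^2$ at $(e_2,e_2)$, $(e_2,n_2)$ and $(n_2,n_2)$, respectively. Minimization over $u_\pm$ therefore yields
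$$f(G)\ge w-\frac\mu{1+b}\Bigl(\Lambda^2w-\Lambda\nu s(1+b)+\nu^2(w+c^2)\Bigr)=w-\frac{\Lambda^2\mu^2c^2}{w+c^2}=g,$$
where we used the definition of $\nu$ and (13). □

### 4.2. The Threshold

**Theorem 2.** *Let $\theta>0$ and $\cos^2\theta>1/3$. The products (1) converge for all admissible pairs in all dimensions and all schedules in $\mathcal G_\kappa$ if and only if (2) holds.*

*Under (2), the conclusions of Proposition 3 hold with $C'$ and $\rho<1$ depending only on $\theta$ and $\kappa$. If (2) fails, convergence fails for a schedule of period two in $\mathbb R^4$.*

**Proof.** By Theorem 1 and Propositions 3 and 4, it suffices to show that $\rho_*<1$ is equivalent to (2).

First, we locate the minimum of $F$. With $u=t^2\tau^2$, differentiation gives
$$\frac{\tau^2(1-u)^3}tF'(\tau)=8t\tau^3(1+u)+6u+3u^2+\tau^4(3+6u-u^2)-1.$$
The right side is strictly increasing in $\tau$ and positive at $\tau=1$. Thus, $F$ has a unique minimizer $\tau_*=\tan(\Theta_*/2)\in[t,1)$. Define $\kappa_*>1$ by $\varepsilon^2=F(\tau_*)$. Condition (2) means that $\kappa<\kappa_*$, and Proposition 6(1) shows that $\rho_*\ge1$ for $\kappa\ge\kappa_*$.

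Second, we check that $\nu<1$ at $(\kappa_*,\Theta_*)$. By (9) and (10), this is equivalent to $\tan^2\frac{\Theta+\theta}2<(w+c^2)/(w-s^2/2)$, that is, to
$$\frac{(t+\tau)^2}{(1-t\tau)^2}<1+\frac t\tau\cdot\frac{1+\tau^4}{1+t^2\tau^2}$$
at $\tau=\tau_*$. The last fraction is at least one, so it is sufficient that
$$\tau_*^2+3t\tau_*<1+t^2\tau_*^2.$$
For $\tau_*=t$, this is precisely the assumption $\cos^2\theta>1/3$. For $\tau_*>t$, it follows from $F'(\tau_*)=0$, because
$$(\tau_*^2+3t\tau_*)^2\le3\tau_*^4+8t\tau_*^3+6t^2\tau_*^2\le1.$$

Third, let $\mathcal S$ be the set of angles $\theta_2$ of the models in which $JP$ has the eigenvalue $1$ for some $G\in\mathcal G_{\kappa_*}$. It contains $\Theta_*$. If $\Theta\in\mathcal S$ is close to $\Theta_*$, then (11) holds, and Proposition 6(2) gives $F(\tau)\le F(\tau_*)$. Hence $\Theta_*$ is an isolated point of $\mathcal S$.

On the other hand, $\mathcal S$ is an interval. Indeed, take two such models, with matrices $G',G''$, eigenvectors $x',x''$ and their projections $y',y''$ onto the second subspaces. In the orthogonal sum with the matrix $G'\oplus G''$, consider
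$$x=(x'\cos\beta,\ x''\sin\beta),\qquad y=(y'\cos\beta,\ y''\sin\beta),\qquad0\le\beta\le\pi/2.$$
Proposition 5 applies with $\rho=1$, the minus part being the sum of the two second planes.

The line containing $y_-$ can be moved continuously from the line of the first model to that of the second. This is clear if $y'_-$ and $y''_-$ are nonzero. If $y'_-=0$, we turn the line to its final position while $\beta=0$. If only $y''_-=0$, we turn it while $\beta=\pi/2$. The same applies to the line containing $x_-$. The angle between the two lines varies continuously and stays in $\mathcal S$, as required. Therefore, $\mathcal S=\{\Theta_*\}$.

Finally, suppose that $\kappa\le\kappa_*$ and $\rho_*(\theta,\kappa)\ge1$. Then $f(G)\le s^2/2$ for some model and some $G\in\mathcal G_\kappa$. Since $f(I)=1$ and $\mathcal G_\kappa$ is convex, we may assume equality. This model has $\theta_2\in\mathcal S$, so $\theta_2=\Theta_*$ and (11) holds. Proposition 6(2) gives $\varepsilon^2\ge F(\tau_*)$, that is, $\kappa=\kappa_*$. □

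**Corollary 1.** *As $\theta\to0$, the threshold satisfies $\kappa_*=1+2^{3/2}3^{-3/8}\sqrt\theta+O(\theta)$.*

**Proof.** We have $F(\tau)\ge t(\tau^{-1}+\tau^3)\ge4\cdot3^{-3/4}t$, and this bound is attained up to $O(t^2)$ at $\tau=3^{-1/4}$. It remains to use $\kappa=1+2\varepsilon+O(\varepsilon^2)$. □

For example, $\kappa_*\approx6.6$ for $\cos^2\theta=0.5$, and $\kappa_*\approx1.83$ for $\cos^2\theta=0.99$. In the latter case, the dwell-time argument from the Introduction reaches only $\kappa\approx1.02$.

## 5. Mixing with a Dwell Time

**Definition 4.** A schedule has *dwell time* $m$, where $m\ge1$ is an integer, if any two distinct indices $k$ with $G_{k+1}\ne G_k$ differ by at least $m$.

### 5.1. Blocks of Iterations in One Norm

We first show that a block of any length has the same form (5) as a single iteration, with bounds independent of the length.

**Proposition 7.** *Let $P$ be given by (5), $l\ge1$ and $D_l=\operatorname{diag}(1-\cos^{2l}\theta_i)^{1/2}$. Then*
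$$P^l=I-G_{\mathcal A}^{-1}D_lH_lD_l,\qquad H_l=H_l^{\rm T},\quad\kappa^{-2}I\le H_l\le\kappa^2I.$$

**Proof.** The matrix $G_{\mathcal A}(I-P^l)$ is symmetric. For $x\ne0$, we have to compare $q=\langle x,G_{\mathcal A}(I-P^l)x\rangle$ with $q_0=\|D_lx\|^2$. Put
$$x_k=P^kx,\qquad x'_k=(I-D^2)^kx,\qquad\Delta_k=x_k-x_{k+1},\qquad\Delta'_k=x'_k-x'_{k+1}.$$
By (5), $\Delta_k-D^2x_k=D(G_{\mathcal B}-I)Dx_k-(G_{\mathcal A}-I)\Delta_k$. Take the inner product with $x'_{l-1-k}$ and sum over $k<l$. The left side telescopes to $\langle x,x'_l-x_l\rangle$. Adding $\langle x,(G_{\mathcal A}-I)(x-x_l)\rangle$ to both sides gives
$$q-q_0=\sum_{k<l}\langle Dx'_{l-1-k},(G_{\mathcal B}-I)Dx_k\rangle+\sum_{j+k\le l-2}\langle\Delta'_j,(G_{\mathcal A}-I)\Delta_k\rangle.\tag{14}$$

The spectral decomposition of $P$ gives, for $k<l$,
$$\sum_{j<l}\|Dx_j\|^2_{G_{\mathcal B}}\le q,\qquad\|x-x_{k+1}\|_{G_{\mathcal A}}\le\sqrt q,\qquad\|\Delta_k\|_{G_{\mathcal A}}\le\frac{\sqrt q}{k+1}.$$
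The last bound uses $(k+1)(1-\lambda)\lambda^k\le1-\lambda^{k+1}$ on $[0,1]$. The primed vectors satisfy the same bounds with $q_0$ and Euclidean norms. In addition, $\|(G-I)v\|\le\eta\|v\|_G$ for $G\in\mathcal G_\kappa$, where $\eta=\kappa^{1/4}-\kappa^{-1/4}$.

Thus, the first sum in (14) is at most $\eta\sqrt{qq_0}$ in modulus. Put $n=\lfloor l/2\rfloor$ and split the second sum into the disjoint parts $\{j,k<n\}$, $\{k\ge n\}$ and $\{j\ge n\}$. The first part telescopes in both indices. The second telescopes in $j$ and the third in $k$. Since $\sum_{k=n}^{l-2}1/(k+1)\le1$, each part is at most $\eta\sqrt{qq_0}$ in modulus. Hence
$$|q-q_0|\le4\eta\sqrt{qq_0}\le(\kappa-\kappa^{-1})\sqrt{qq_0},$$
which means that $\kappa^{-2}\le q/q_0\le\kappa^2$. □

### 5.2. Sharp Order of the Dwell Time

**Theorem 3.** *Let $0<\theta\le\pi/2$, $\kappa>1$ and*
$$m_0=m_0(\theta,\kappa)=\frac{(\kappa-1)^4}{\kappa^3\sin^2\theta}.$$

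1. *For every admissible pair, every schedule with dwell time $m\ge2^{13}m_0$ is $(C,\rho)$-stable, where $C$ and $\rho<1$ depend only on $\theta$ and $\kappa$. In particular, the conclusions of Proposition 3 hold.*
2. *For every integer $m$ with $1\le m\le2^{-15}m_0$, there are an admissible pair in $\mathbb R^4$ and two matrices in $\mathcal G_\kappa$ whose alternation in blocks of length $m$ gives nonconvergent products.*

**Proof.** 1. We may take $m=\lceil2^{13}m_0\rceil$. Any segment of the schedule splits into constant blocks of lengths $l\in[m,2m]$ and at most two shorter constant blocks at its ends. The latter have norm at most $\sqrt\kappa$. It is enough to find a quadratic form that all the matrices $P^l$, $m\le l\le2m$, reduce by a fixed factor, with this factor and the condition number of the form controlled by $\theta$ and $\kappa$.

Let $\kappa\ge9/8$. Since $2^{13}>9^4$, we have $m\ge\kappa/\sin^2\theta$. The inequality $(1-\lambda)\lambda^{2l}\le1/(2l+1)$ on $[0,1]$ gives
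$$\sin^2\theta\,\|P^lx\|^2\le\sqrt\kappa\,\|DP^lx\|_{G_{\mathcal B}}^2\le\frac{\sqrt\kappa}{2l+1}\|x\|_{G_{\mathcal A}}^2\le\frac\kappa{2l+1}\|x\|^2.$$
Hence $\|P^lx\|^2\le\|x\|^2/2$.

Let $\kappa<9/8$. Put $\delta=(1-\cos^{2m}\theta)^{1/2}$ and $\beta=(\kappa^2-1)/\sqrt\delta$. We have $\delta^2\ge\frac12\min(1,m\sin^2\theta)$. Since $81(\kappa^2-1)^4<1/2$ and $162\kappa^3(\kappa+1)^4<2^{13}$, it follows that $\beta\le1/3$. Define
$$\bar\sigma_i=1-\cos^{2m}\theta_i,\qquad h_i=\frac{\bar\sigma_i}{\bar\sigma_i+\delta},\qquad W(x)=\sum h_ix_i^2.$$
The numbers $\sigma_i=1-\cos^{2l}\theta_i$ satisfy $\delta^2\le\bar\sigma_i\le\sigma_i\le2\bar\sigma_i$. Hence
$$\max(\delta/2,\ \sigma_i/4)\le h_i\le\frac{\sigma_i}{\sigma_i+\delta}.$$
With $d^2=\sum h_i\sigma_ix_i^2$, this gives $\|D_lx\|\le d\sqrt{2/\delta}$ and $\|D_l^2x\|\le2d$.

By Proposition 7, $z=P^lx=(I-D_l^2)x+v$, where
$$v=(I-G_{\mathcal A}^{-1})\bigl(D_l^2x-D_l(I-H_l)D_lx\bigr)+D_l(I-H_l)D_lx.$$
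Here $\|I-H_l\|\le\kappa^2-1$ and $\|I-G_{\mathcal A}^{-1}\|\le\sqrt\kappa-1\le(\kappa^2-1)/4$. Therefore,
$$\|(D_l^2+\delta I)^{-1/2}v\|\le\Bigl(\frac\beta2+\frac{\sqrt2\beta^2}4+\sqrt2\beta\Bigr)d\le\frac d{\sqrt2}.$$
By convexity, $z_i^2\le(1-\sigma_i)x_i^2+v_i^2/\sigma_i$. Consequently,
$$W(z)\le W(x)-d^2+\frac{d^2}2\le\Bigl(1-\frac{\delta^2}2\Bigr)W(x),$$
and the first statement is proved.

2. First let $\kappa\le2$, and assume only that $m\le2^{-9}m_0$. Put $\delta=\varepsilon^2/(4\Lambda^2)\le1/36$ and $\chi=\Lambda^2/\sin^2\theta$. Then
$$\chi\delta^2=\frac{(\kappa-1)^4}{64\kappa(\kappa+1)^2\sin^2\theta}\ge\frac{m_0}{256}\ge2m.$$
Take the model with $s_1=\sin\theta$ and $s_2=s_1/\delta$. This is possible because $s_2^2=\Lambda^2/(\chi\delta^2)\le9/16$. Define $G$ by (12) with $a=0$. The matrix $B=(I-P)^{-1}=D^{-1}G_{\mathcal B}^{-1}D^{-1}G_{\mathcal A}$ satisfies
$$B_{11}=\chi(1-4\gamma^2\delta^2),\qquad B_{22}=\chi\delta^2(1-4\gamma^2),\qquad\det B\le\chi^2\delta^2,$$
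where $1/2\le\gamma^2\le1$. In particular, $B_{22}\le-2m$.

Let $\lambda_1\ge\lambda_2\ge1$ be the eigenvalues of $B$. From $\operatorname{tr}B\ge\chi(1-7\delta^2)$ we get $\lambda_2\le2\det B/\operatorname{tr}B\le3\chi\delta^2$. Thus,
$$0<\lambda_2-B_{22}\le6\chi\delta^2<\chi(1-13\delta^2)\le\lambda_1-\lambda_2,$$
so $B_{22}=(1+p)\lambda_2-p\lambda_1$ for some $p\in(0,1)$.

Now $(I-P^m)^{-1}=\psi(B)$, where $\psi(\lambda)=(1-(1-1/\lambda)^m)^{-1}$. For $\lambda\ge1$, Bernoulli's inequality gives $\lambda/m\le\psi(\lambda)\le\lambda/m+1$. Replacing $\psi$ by its affine interpolant at $\lambda_1,\lambda_2$, we obtain
$$[\psi(B)]_{22}=(1+p)\psi(\lambda_2)-p\psi(\lambda_1)\le\frac{B_{22}}m+1+p\le0.$$
Proposition 4 gives the required schedule.

For $\kappa>2$, define $\theta'$ by $\tan(\theta'/2)=\sqrt{2/\kappa}\,\tan(\theta/2)$. Then $\sin^2\theta'\le8\kappa^{-1}\sin^2\theta$, so $m_0(\theta',2)\ge m_0(\theta,\kappa)/64$. The previous construction gives a nonconvergent example for the parameters $(\theta',2)$.

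Keep its two norms and change the reference norm. In each plane with $\theta_i<\theta$, stretch the direction orthogonal to the bisector of the acute angle by the factor $\tan(\theta/2)/\tan(\theta_i/2)\le\sqrt{\kappa/2}$. Both angles are now at least $\theta$, and both norms have condition number at most $\kappa$. □

**Remark 1.** A schedule with one change of norm has every dwell time, and in finite dimension the Friedrichs angle is always positive. Therefore, Theorem 3 and Proposition 3 contain both statements of ([1], Theorem 2). They also bound the condition number of the third norm independently of the dimension.

## 6. Mixed Cadzow Iterations

### 6.1. Convergence of Nonlinear Iterations

Let $\mathcal H\subset\mathbb R^{L\times K}$ be the space of Hankel matrices and $\mathcal M_r$ be the set of matrices of rank at most $r<\min(L,K)$. Positive-definite weights $(\mathbf L,\mathbf R)$ define the squared norm $\operatorname{tr}(\mathbf LX\mathbf RX^{\rm T})$. Consider the iterations
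$$X_k=\Pi_{\mathcal H,(\mathbf L_k,\mathbf R_k)}\Pi_{\mathcal M_r,(\mathbf L_k,\mathbf R_k)}X_{k-1}.\tag{15}$$
Fix one such norm as the reference norm, and assume that all the norms in (15) have condition number at most $\kappa$ relative to it. After scaling, they form a schedule $(G_k)$.

Let $S_0\in\mathcal H$ have rank $r$, and let $\mathcal N$ be the tangent subspace to $\mathcal M_r$ at $S_0$. It is known that near $S_0$ the Hankel matrices of rank $r$ form a smooth manifold, whose tangent subspace at $S_0$ is $\mathcal Z=\mathcal H\cap\mathcal N$; see [15] and ([1], Theorem 3).

**Theorem 4.** *Let $\theta$ be the Friedrichs angle between $\mathcal H$ and $\mathcal N$. Assume one of the following:*

- *$\rho_*(\theta,\kappa)<1$, which for $\cos^2\theta>1/3$ is condition (2);*
- *the schedule has dwell time $m\ge2^{13}m_0(\theta,\kappa)$.*

*Then there are $\delta>0$, $C_1$ and $\rho_1<1$, independent of the schedule, such that for $\|X_0-S_0\|<\delta$ the iterations (15) converge to a Hankel matrix $X_\infty$ of rank $r$, and*
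$$\|X_T-X_\infty\|\le C_1\rho_1^T\|X_0-S_0\|,\qquad\|X_\infty-S_0-\Pi(X_0-S_0)\|\le C_1\|X_0-S_0\|^2.$$
*Here $\Pi$ is the limit of (1) for the pair $(\mathcal H,\mathcal N)$.*

**Proof.** By Theorem 1 or 3, the schedule is $(C,\rho)$-stable with uniform constants and $\rho<1$.

The weighted projection onto $\mathcal M_r$ is computed from the truncated singular value decomposition of $\mathbf L^{1/2}X\mathbf R^{1/2}$. Up to scaling, the weights range over a compact set. Hence the steps of (15) are smooth in a common neighborhood of $S_0$ and have uniformly bounded second derivatives. At a point of a manifold, the derivative of the nearest-point map is the projector onto the tangent subspace [7]. Thus, the derivative of the $k$-th step at $S_0$ is $P_{G_k}$.

Choose local coordinates $x=X-S_0+O(\|X-S_0\|^2)$ in which the manifold of Hankel matrices of rank $r$ becomes $\mathcal Z$. Every step fixes this manifold pointwise. Its nonlinear remainder therefore vanishes on $\mathcal Z$ and has derivative $O(\|x\|)$. This gives
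$$x_{k+1}=P_{G_{k+1}}x_k+v_k,\qquad\|v_k\|\le C_2\|x_k\|\,\|\Omega x_k\|,$$
and consequently
$$x_T=\Phi_Tx_0+\sum_{k<T}\Phi_{T,k+1}v_k.\tag{16}$$

Take $\delta_1$ so small that these estimates hold for $\|x_k\|\le\delta_1$ and that $\rho_1=\rho+CC_2\delta_1<1$. If $\|x_k\|\le\delta_1$ for all $k<T$, then (16) and the discrete Gronwall inequality give $\|\Omega x_k\|\le C\rho_1^k\|x_0\|$ for $k\le T$. Since the $\Phi_{T,k}$ are uniformly bounded, (16) also gives $\|x_T\|\le C_3\|x_0\|$. By induction, these bounds hold for all $T$ when $x_0$ is small enough.

It follows that $\|v_k\|=O(\rho_1^k\|x_0\|^2)$ and $\|x_{k+1}-x_k\|=O(\rho_1^k\|x_0\|)$. Hence the limit exists, lies in $\mathcal Z$ and satisfies the first estimate. The second estimate follows from (16) as $T\to\infty$. □

### 6.2. Example of Divergence

Some restriction on the schedule is needed even for the linearized iterations with $\mathbf L=I$ and diagonal $\mathbf R$.

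**Proposition 8.** *Let $L=2$, $K=4$, $r=1$, and let $S_0$ be the matrix of ones. Take $\mathbf L=I$ and alternate the weights*
$$\mathbf R_1=\operatorname{diag}(\alpha,1,\alpha^2,\alpha),\qquad\mathbf R_2=\operatorname{diag}(\alpha,\alpha^2,1,\alpha).$$
*For all sufficiently small $\alpha>0$, the linearized Cadzow iterations are unbounded for some initial series.*

**Proof.** Identify $\mathcal H$ with the series $(x_1,\dots,x_5)$ and put $d_j=x_{j+1}-x_j$. The subspace $\mathcal N$ consists of the matrices $(u_i+v_j)$, and $\mathcal Z$ consists of the series with constant $d_j$.

The projection onto $\mathcal N$ replaces the entries of the $j$-th column by $(x_j+x_{j+1}\mp\bar d)/2$, where $\bar d$ is the $\mathbf R$-weighted mean of the $d_j$. The projection onto $\mathcal H$ takes weighted means along the antidiagonals. Hence, as $\alpha\to0$, the iteration $P_1$ with the weight $\mathbf R_1$ tends to a map acting on the differences as
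$$(d_1,d_2,d_3,d_4)\mapsto\Bigl(\frac{d_1+d_2}2,\ d_2,\ d_3+\frac{d_4-d_2}2,\ d_2\Bigr).$$

Let $J$ now denote time reversal, which takes $d$ to $-(d_4,d_3,d_2,d_1)$. The second iteration is $P_2=JP_1J$, so $P_2P_1=(JP_1)^2$. Modulo constant vectors, the limit of $JP_1$ takes $(a,0,a,b)$ to $(a',0,a',b')$, where $a'=a+b/2$ and $b'=(a+b)/2$. This map has the eigenvalue $(3+\sqrt5)/4>1$. By continuity, the spectral radius of $P_2P_1$ exceeds one for small $\alpha$. □

## 7. Discussions

The gain from $\theta^2$ to $\sqrt\theta$ can be seen in formula (8). The only term that can be negative is the product of two couplings between the planes. Each coupling is of order $\kappa-1$, and their product is amplified by at most $1/\sin\theta$. This structure relies on both projections of one iteration being taken in the same norm.

The results have several limitations. Formula (2) is proved only for $\cos^2\theta>1/3$, which includes the slowly convergent case that motivates mixing. For larger angles, the exact criterion is $\rho_*(\theta,\kappa)<1$, but we have not reduced it to a one-variable formula. The constants in Theorem 3 are not optimized.

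Sharpness refers to the class of all admissible subspaces and all norms in $\mathcal G_\kappa$. A particular Hankel problem may tolerate larger $\kappa$ or more frequent changes. Finally, Theorem 4 is local and assumes that the target rank equals the rank of the signal.

## 8. Conclusions

The limit theorem for mixed alternating projections was extended from one change of norm to infinitely many. The worst case was reduced to two alternating norms in $\mathbb R^4$ (Theorem 1). This gave the exact threshold for unrestricted mixing when $\cos^2\theta>1/3$ (Theorem 2). For all angles and condition numbers, the required dwell time was determined up to an absolute constant (Theorem 3). Under either condition, the limit is a uniformly bounded projector, and it describes the nonlinear mixed Cadzow estimate up to a term quadratic in the noise, provided that the noise is small (Theorem 4).
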